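\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hH}{\hat{\mathcal{H}}}
\newcommand{\Ad}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hu}{\hat{u}}
\newcommand{\hp}{\hat{p}}
\newcommand{\hq}{\hat{q}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{A sufficient stochastic maximum principle with a directional Arrow condition for regime-switching diffusions}
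\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We weaken the concavity hypothesis in Donnelly's sufficient maximum principle for regime-switching diffusions. The maximized Hamiltonian may exceed its tangent plane at the candidate state $\hX$ by $K|\hq^{\top}(x-\hX)|$, where $\hq$ is the Brownian integrand of the adjoint process and $K$ is any constant. The diffusion coefficient may be controlled and degenerate. The terminal reward must still lie below its tangent plane. The case $K=0$ contains Donnelly's theorem. For $K>0$ we assume moment bounds and an identity for the candidate's reward-to-go. This identity is necessary for optimality under standard growth conditions, and it holds automatically under either a feedback condition or strict forms of the hypotheses. As an application, the first-order condition characterizes the minimizers of a quadratic loss for a smooth Lipschitz wealth drift with second derivative $O(1/(1+|x|))$, concave or not, if the market price of risk is bounded and bounded away from zero.
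\end{abstract}

\section{Introduction}

This paper strengthens the sufficient stochastic maximum principle of \citet[Theorem 4.1]{Don}, which was obtained by the method of \citet{FOS}. By that theorem, subject to integrability conditions, a control which maximizes the Hamiltonian is optimal if the terminal reward and the maximized Hamiltonian $\hH$ are concave in the state. The concavity of $\hH$, known as Arrow's condition, serves to place $\hH$ below its tangent plane at the candidate state $\hX(t)$.

We allow $\hH$ to exceed this plane at $x$ by $K|\hq^{\top}(t)(x-\hX(t))|$, with no restriction on the size of $K$ or of the time horizon. The tangent inequality is thus retained only along the kernel of $\hq^{\top}(t)$. In particular, if $\hq\hq^{\top}$ is uniformly positive definite and the Hamiltonian has a bounded $x$-gradient, no concavity of $\hH$ is needed.

When $K>0$ we use moment bounds and the identity $Z=\hs^{\top}\hp$. Here $Z$ is the Brownian integrand of the candidate's own reward-to-go, $\hs$ is its diffusion coefficient and $\hp$ is the adjoint process. Under standard growth conditions this identity is necessary for optimality. We also derive it from the other hypotheses in two general situations, one of which assumes no feedback form for the candidate.

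Sufficient conditions based on concavity go back to \citet{Bis73}; see also \citet{Zhou}. For regime-switching models they have been extended to jump-diffusions by \citet{ZES}, to data which are not differentiable in the control by \citet{LZ}, and to an infinite horizon by \citet{DLLZ}. These results keep the concavity of the Hamiltonian or of its maximum. Assuming only a tangent inequality is an idea from deterministic control, due to \citet{LS}; it corresponds to $K=0$. The recent criterion of \citet[Corollary 7.2]{MMT} for jump-diffusions needs no concavity, but it requires the conditional cost of the candidate as a random field over all states. Our conditions involve only the data and processes along the candidate trajectory.

The proof compares a competing control with a copy of the candidate which is driven by a shifted Brownian motion. The shift is steered so as to cancel the excess of $\hH$ over its tangent plane. Adapted shifts combined with Girsanov's theorem are used in \citet{Bis81}, and steering one process towards another in this way is the coupling by change of measure of \citet{ATW}. The regularizing effect of noise in the dual variable is used, for concave utilities, by \citet{FGG}. To our knowledge, these ideas have not been used before to weaken Arrow's condition.

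Sections \ref{SECmodel} and \ref{SECproblem} describe the model and the control problem. The maximum principle is proved in Section \ref{SECsmp}. Section \ref{SECdp} treats the identity $Z=\hs^{\top}\hp$, and Section \ref{SECapp} contains the application to quadratic loss minimization.

\section{The regime-switching diffusion model}\label{SECmodel}

Fix $T\in(0,\infty)$. A complete probability space $(\Omega,\F,\PP)$ carries an $m$-dimensional Brownian motion $W$ and an independent Markov chain $\alpha$. The chain has a finite state space $I$, a generator $(g_{ij})$ and a deterministic initial state. Let $\{\F_t\}$ be the augmented filtration of $(W,\alpha)$. For $i\neq j$ put
\[
\lambda_{ij}(t):=g_{ij}\one_{\{\alpha(t_-)=i\}},\qquad
M_{ij}(t):=\sum_{0<s\le t}\one_{\{\alpha(s_-)=i,\ \alpha(s)=j\}}-\int_0^t\lambda_{ij}(s)\ud s .
\]
By martingale representation, each local martingale is a constant plus stochastic integrals with respect to $W$ and the $M_{ij}$. We write $\eta\bullet\ud M:=\sum_{i\neq j}\eta_{ij}\ud M_{ij}$.

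The terms ``a.e.'' and ``in measure'' refer to $\mathrm{d}t\otimes\PP$. The Euclidean norm of a vector or matrix is $|\cdot|$, and $\|\cdot\|_s$ is the norm of $L^s(\PP)$. The constant $C$ may change from line to line.

\section{The control problem}\label{SECproblem}

A control is a predictable process $u$ with values in a given set $\U\subset\R^P$. Its state $X=X^{(u)}$ takes values in $\R^N$ and solves
\begin{equation}\label{state}
\ud X(t)=b(t,X(t),u(t),\alpha(t_-))\ud t+\sigma(t,X(t),u(t),\alpha(t_-))\ud W(t),\qquad X(0)=x_0 .
\end{equation}
We wish to maximize
\[
J(u):=\E\Big(\int_0^T f(t,X(t),u(t),\alpha(t))\ud t+h(X(T),\alpha(T))\Big).
\]
The functions $b,\sigma,f$ are Borel, and continuous in the state and control variables. Each $h(\cdot,i)$ is $C^1$.

Write $u\in\Ad$ if \eqref{state} has a unique strong solution and $\E(\int_0^T|f|\ud t+|h|)<\infty$ along it. Write $u\in\Ad_2$ if, in addition, $\E\sup_t|X(t)|^2<\infty$.

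For $p\in\R^N$ and $q\in\R^{N\times m}$, the Hamiltonian is
\[
\HH(t,x,v,i,p,q):=f(t,x,v,i)+b(t,x,v,i)\cdot p+\mathrm{tr}\big(\sigma^{\top}(t,x,v,i)q\big),
\]
and it is assumed differentiable in $x$. Fix a candidate $\hu\in\Ad$ with state $\hX$, and let $\hat b,\hs,\hat f,\hat h$ be the values of $b,\sigma,f,h$ along it. The adjoint equation for $(\hp,\hq,\hat\eta)$ is
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
\ud\hp(t)&=-\nabla_x\HH(t,\hX(t),\hu(t),\alpha(t),\hp(t),\hq(t))\ud t+\hq(t)\ud W(t)+\hat\eta(t)\bullet\ud M(t),\\
\hp(T)&=\nabla_xh(\hX(T),\alpha(T)).
\end{aligned}\right.
\end{equation}
Given a solution, define
\begin{align*}
\hH(t,x)&:=\sup_{v\in\U}\HH(t,x,v,\alpha(t),\hp(t),\hq(t)),\\
e(t,x)&:=\hH(t,x)-\HH(t,\hX,\hu,\alpha,\hp,\hq)-\nabla_x\HH(t,\hX,\hu,\alpha,\hp,\hq)\cdot(x-\hX(t)),\\
e_h(x)&:=h(x,\alpha(T))-\hat h-\hp(T)\cdot(x-\hX(T)).
\end{align*}
The candidate's reward-to-go is $Y(t):=\E(\int_t^T\hat f\ud s+\hat h\mid\F_t)$. It satisfies $Y(0)=J(\hu)$ and
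\begin{equation}\label{Yeq}
\ud Y(t)=-\hat f(t)\ud t+Z(t)\cdot\ud W(t)+\zeta(t)\bullet\ud M(t),\qquad Y(T)=\hat h,
\end{equation}
for some predictable $Z$ and $\zeta$. We set
\[
A:=Z-\hs^{\top}\hp .
\]

\section{Sufficient stochastic maximum principle}\label{SECsmp}

We state the main result first, and then develop the tools for its proof.

\begin{thm}[Sufficient stochastic maximum principle]\label{main}
Let $\hu\in\Ad$ and let $(\hp,\hq,\hat\eta)$ solve \eqref{adjoint}. Assume that, for some $r>1$,
\begin{equation}\label{moment}
\Gamma:=\sup_t\big(|\hX(t)|^2+|\hp(t)|^2\big)+\int_0^T\big(|\hs|^2+|\hq|^2+|\hat f|\big)\ud t+|\hat h|\ \in L^r(\PP).
\end{equation}
Assume also that there is a constant $K\ge0$ such that
\begin{enumerate}
\item $\HH(t,\hX(t),\hu(t),\alpha(t),\hp(t),\hq(t))=\hH(t,\hX(t))$, a.e.;
\item $e_h(x)\le0$ for all $x\in\R^N$, a.s.;
\item $e(t,x)\le K|\hq^{\top}(t)(x-\hX(t))|$ for all $x\in\R^N$, a.e.;
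\item either $K=0$, or $Z=\hs^{\top}\hp$ a.e.
\end{enumerate}
Then $J(u)\le J(\hu)$ for every $u\in\Ad_2$.

If $K=0$ then, even without \eqref{moment}, $J(u)\le J(\hu)$ for every $u\in\Ad$ whose state $X$ satisfies
\begin{equation}\label{donint}
\E\int_0^T\Big(|(\sigma(t,X,u,\alpha)-\hs)^{\top}\hp|^2+|\hq^{\top}(X-\hX)|^2+\sum_{i\neq j}\lambda_{ij}|\hat\eta_{ij}\cdot(X-\hX)|^2\Big)\ud t<\infty .
\end{equation}
\end{thm}

Theorem \ref{auto} gives two situations in which condition 4 can be omitted.

\begin{rmk}
The last assertion contains \citet[Theorem 4.1]{Don}, whose integrability conditions imply \eqref{donint}. Concavity of $h$ gives condition 2. If $\hH(t,\cdot)$ is finite and concave, it has a supergradient $\xi$ at $\hX(t)$. By condition 1, the function $x\mapsto\HH(t,x,\hu,\alpha,\hp,\hq)-\xi\cdot x$ is then maximal at $\hX(t)$. Hence $\xi$ is the gradient appearing in $e$, and $e\le0$.
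\end{rmk}

\begin{rmk}
Suppose that condition 1 holds and that $\hH(t,x)=c(t,x)+\phi(t,\Pi x)$. Here $c$ is finite and concave in $x$, $\phi$ is differentiable in its second argument with $|\nabla\phi|\le C_1$, and the matrix $\Pi$ satisfies $|\Pi y|\le C_2|\hq^{\top}y|$ for all $y$. The preceding argument, applied to $c$, gives condition 3 with $K=2C_1C_2$. No concavity is asked of $\phi$.

Similarly, if $|y|\le C_2|\hq^{\top}y|$ for all $y$ and $|\nabla_x\HH(t,x,v,\alpha,\hp,\hq)|\le C_1$ for all $(x,v)$, then condition 3 follows from condition 1.
\end{rmk}

A \emph{shift} is a bounded $\R^m$-valued process $\nu=\sum_k\nu_k\one_{(t_k,t_{k+1}]}$, where $(t_k)$ is a finite deterministic partition of $[0,T]$ and $\nu_k$ is $\F_{t_k}$-measurable. Put
\[
W^\nu(t):=W(t)+\int_0^t\nu\ud s,\qquad
\frac{\mathrm{d}\QQ^\nu}{\mathrm{d}\PP}:=\exp\Big(-\int_0^T\nu\cdot\ud W-\frac12\int_0^T|\nu|^2\ud t\Big).
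\]
Girsanov's theorem, applied conditionally on the path of $\alpha$, shows that $(W^\nu,\alpha)$ has the same law under $\QQ^\nu$ as $(W,\alpha)$ has under $\PP$. Moreover $(W^\nu,\alpha)$ generates $\{\F_t\}$, because $W$ can be recovered from it one partition interval at a time.

Each $\F_T$-measurable random variable or progressive process $\xi$ is, up to null sets, a measurable functional of $(W,\alpha)$. Let $\xi^\nu$ be the same functional of $(W^\nu,\alpha)$. Relations holding a.s.\ or a.e., including stochastic integral equations, remain true when all processes are shifted in this way. Note that $\alpha^\nu=\alpha$ and $M^\nu=M$.

If $|\nu|\le\kappa$, all moments of the density and of its reciprocal are bounded in terms of $\kappa$ and $T$. For $1\le s<r$, H\"older's inequality therefore gives
\begin{equation}\label{transfer}
\|\xi^\nu\|_s\le C\|\xi\|_r,\qquad \|\xi\|_s\le C\|\xi^\nu\|_r,\qquad C=C(\kappa,T,s,r).
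\end{equation}
Applying this to the time which a process spends outside a ball, we find that, for uniformly bounded shifts $\nu_n$,
\begin{equation}\label{inmeasure}
\xi_n\to0\text{ in measure}\quad\Longleftrightarrow\quad\xi_n^{\nu_n}\to0\text{ in measure}.
\end{equation}

We want to choose $\nu$ as a function of both shifted and unshifted processes. These are only measurable functionals of the path, so the resulting equation for $\nu$ may have no solution. An approximate solution is enough.

\begin{lem}\label{feedback}
Let $\xi,\psi$ be progressive processes with values in Euclidean spaces, let $\Phi$ be a bounded continuous $\R^m$-valued function, and let $t_0\in[0,T)$. There are shifts $\nu_n$, vanishing on $[0,t_0]$ and bounded by $\sup|\Phi|$, such that
\[
\rho_n:=\big(\nu_n-\Phi(\xi,\psi^{\nu_n})\big)\one_{(t_0,T]}\to0\quad\text{in measure}.
\]
Consequently $\E\big(\Lambda_n(\int_0^T|\rho_n|^2\ud t)^{1/2}\big)\to0$ whenever $(\Lambda_n)$ is bounded in $L^s(\PP)$ for some $s>1$.
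\end{lem}

\begin{proof}
Choose simple predictable processes $\xi_n\to\xi$ and $\psi_n\to\psi$ in measure, built for each $n$ on a common partition containing $t_0$. On a partition interval, $\psi_n^{\nu}$ depends only on $(W^\nu,\alpha)$ up to the left endpoint. We can therefore set $\nu_n:=0$ on $[0,t_0]$ and define $\nu_n:=\Phi(\xi_n,\psi_n^{\nu_n})$ recursively on the later intervals.

By \eqref{inmeasure}, $\psi_n^{\nu_n}-\psi^{\nu_n}\to0$ in measure. By \eqref{transfer}, the measure of $\{|\psi^{\nu_n}|>a\}$ tends to zero as $a\to\infty$, uniformly in $n$. Since $\Phi$ is uniformly continuous on compact sets, $\rho_n\to0$ in measure. The $\rho_n$ are uniformly bounded, so the last assertion follows from H\"older's inequality.
\end{proof}

From now on a prime marks the shift of a quantity attached to the candidate: $X'=\hX^\nu$, $u'=\hu^\nu$, $p'=\hp^\nu$, $\sigma'=\hs^\nu$, $A'=A^\nu$, and so on. The competing control $u\in\Ad_2$ and its state $X$ are not shifted. Define
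\[
\Delta:=X-X',\qquad D:=q'^{\top}\Delta,
\]
\[
\mathcal{E}:=\HH(t,X,u,\alpha,p',q')-\HH(t,X',u',\alpha,p',q')-\nabla_x\HH(t,X',u',\alpha,p',q')\cdot\Delta .
\]
Thus $\mathcal{E}(t)\le e'(t,X(t))$.

Under \eqref{moment}, the inequalities of Doob and Burkholder--Davis--Gundy put $\sup_t|Y|$ and $(\int_0^T|A|^2\ud t)^{1/2}$ in $L^r(\PP)$. By \eqref{transfer} and H\"older's inequality, there is then an $s>1$ such that, for fixed $u\in\Ad_2$ and $\kappa$,
\begin{equation}\label{uniform}
\sup_{|\nu|\le\kappa}\Big\|\Gamma'+\sup_t|Y'|+\sup_t|p'||\Delta|+\Big(\int_0^T(|A'|^2+|D|^2)\ud t\Big)^{1/2}\Big\|_s<\infty .
\end{equation}

\begin{lem}\label{identity}
Assume \eqref{moment}. Let $u\in\Ad_2$ and let $\nu$ be a shift with $\E\int_0^T\mathcal{E}^+\ud t<\infty$. Then
\begin{equation}\label{compare}
J(u)-J(\hu)=\E\Big(e_h'(X(T))+\int_0^T\big(\mathcal{E}+\nu\cdot(A'+D)\big)\ud t\Big).
\end{equation}
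\end{lem}

\begin{proof}
Shifting \eqref{state}, \eqref{adjoint} and \eqref{Yeq} gives
\begin{align*}
\ud X'&=(b'+\sigma'\nu)\ud t+\sigma'\ud W,\\
\ud p'&=(-\nabla_x\HH'+q'\nu)\ud t+q'\ud W+\eta'\bullet\ud M,\\
\ud Y'&=(-f'+Z'\cdot\nu)\ud t+Z'\cdot\ud W+\zeta'\bullet\ud M,
\end{align*}
where $\nabla_x\HH':=\nabla_x\HH(t,X',u',\alpha,p',q')$. Write $b,\sigma,f$ for the coefficients along $(X,u)$, and let
\[
S(t):=Y'(t)+p'(t)\cdot\Delta(t)+\int_0^tf\ud s .
\]
Since $\Delta$ is continuous, integration by parts shows that $S$ is a $\PP$-local martingale plus the time integral of
\begin{align*}
&f-f'+Z'\cdot\nu+\Delta\cdot(-\nabla_x\HH'+q'\nu)+p'\cdot(b-b'-\sigma'\nu)+\mathrm{tr}\big((\sigma-\sigma')^{\top}q'\big)\\
&\qquad=\mathcal{E}+\nu\cdot(A'+D).
\end{align*}
By \eqref{uniform} and the hypothesis, $\sup_t|S(t)|$ and the positive part of this drift are integrable. Localization, followed by dominated and monotone convergence, shows that $\E S(T)-S(0)$ is the expected integral of the drift. Finally, $S(0)=J(\hu)$ and
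\[
S(T)=\int_0^Tf\ud t+h(X(T),\alpha(T))-e_h'(X(T)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $u\in\Ad_2$. For every shift, conditions 2 and 3 give $e_h'\le0$ and $\mathcal{E}\le K|D|$, so Lemma \ref{identity} applies. If $K=0$, take $\nu=0$ in \eqref{compare}.

If $K>0$, then $A'=0$ by condition 4. Fix $\eps>0$ and apply Lemma \ref{feedback} with $t_0=0$, $\xi=X$, $\psi=(\hX,\hq)$ and
\[
\Phi(X,X',q'):=-\frac{KD}{|D|+\eps}.
\]
Since $K|D|+\Phi\cdot D=K\eps|D|/(|D|+\eps)\le K\eps$, formula \eqref{compare} with $\nu=\nu_n$ gives
\[
J(u)-J(\hu)\le KT\eps+\E\int_0^T|\rho_n||D|\ud t .
\]
The last term tends to zero as $n\to\infty$, by the Cauchy--Schwarz inequality, \eqref{uniform} and Lemma \ref{feedback}. Letting $\eps\downarrow0$ proves the first assertion.

For the second assertion, let $K=0$ and $\nu=0$. Integration by parts for $\hp\cdot\Delta$ and conditions 2 and 3 give, pathwise,
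\[
\int_0^T(f-\hat f)\ud t+h(X(T),\alpha(T))-\hat h\le\int_0^T\big((\sigma-\hs)^{\top}\hp+\hq^{\top}\Delta\big)\cdot\ud W+\int_0^T\Delta\cdot(\hat\eta\bullet\ud M).
\]
Under \eqref{donint} the right-hand side has mean zero.
\end{proof}

\section{Connection to dynamic programming}\label{SECdp}

If the value function $V$ is smooth and $\hu$ is an optimal Markov control, then $Y=V(t,\hX,\alpha)$, and $\hp=\nabla_xV(t,\hX,\alpha)$ solves the adjoint equation \citep[Theorem 5.1]{Don}. It\^o's formula then gives $Z=\hs^{\top}\hp$; see also \citet[Section 2.3]{WZ}. That argument presupposes optimality, so it cannot be used to check condition 4. The next theorem obtains the identity without assuming optimality and without using $V$.

\begin{thm}\label{auto}
Assume \eqref{moment} and conditions 1--3 of Theorem \ref{main}. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] (Feedback case.) The function $\hH(t,\cdot)$ is differentiable at $\hX(t)$, a.e. Moreover, $\hat b=\bar b(t,\hX,\alpha)$ and $\hs=\bar\sigma(t,\hX,\alpha)$ a.e., for Borel functions $\bar b,\bar\sigma$ such that, for some constant $L$ and all $t,x,y,i$,
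\[
2(x-y)\cdot\big(\bar b(t,x,i)-\bar b(t,y,i)\big)+|\bar\sigma(t,x,i)-\bar\sigma(t,y,i)|^2\le L|x-y|^2 .
\]
\item[(b)] (Strict case.) There are a constant $L\ge1$ and a progressive process $w>0$ such that, outside a null set, for all $x\in\R^N$ and $v\in\U$,
\begin{gather}
e_h(x)\le-|x-\hX(T)|^2/L,\label{S1}\\
e(t,x)\le K\min\{1,w|x-\hX|\}\,|\hq^{\top}(x-\hX)|,\label{S2}\\
\begin{split}
|b(t,x,v,\alpha)-\hat b|^2\le L\big(&|x-\hX|^2+|\sigma(t,x,v,\alpha)-\hs|^2\\
&+\hH(t,x)-\HH(t,x,v,\alpha,\hp,\hq)\big),
\end{split}\label{S3}
\end{gather}
and such that
\begin{equation}\label{S4}
w|\hq|\le L\ \text{ a.e.},\qquad \E\Big(\int_t^Tw^2|\hs|^2\ud s\,\Big|\,\F_t\Big)\le L\ \text{ a.s., for each }t .
\end{equation}
\end{enumerate}
Then $Z=\hs^{\top}\hp$ a.e., and hence $\hu$ is optimal in $\Ad_2$.
\end{thm}

\begin{rmk}
The inequality in (a) holds for Lipschitz closed-loop coefficients, and also allows discontinuous dissipative drifts. In (b), \eqref{S1} holds if $h$ is uniformly concave. Condition \eqref{S3} says that a change of control which moves the drift must also move the diffusion coefficient or lose value in the Hamiltonian. If $\hs$ and $\hq$ are bounded, \eqref{S4} holds with $w=1$.
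\end{rmk}

\begin{proof}[Proof of Theorem \ref{auto}]
In both cases we compare the candidate with its own shift. That is, we use Lemma \ref{identity} with $u=\hu$, so that $\Delta=\hX-X'$ and the left-hand side of \eqref{compare} is zero.

\emph{Case (a).} Let $\eps\in(0,1]$. Lemma \ref{feedback}, with $\Phi=-\eps A'/(1+|A'|)$, provides a shift $\nu=\nu_\eps$ such that
\begin{equation}\label{push}
|\nu|\le\eps,\qquad \Big|\E\int_0^T\nu\cdot A'\ud t+\eps\,\E\int_0^T\frac{|A'|^2}{1+|A'|}\ud t\Big|\le\eps^2 .
\end{equation}
The drift of $|\Delta|^2$ is at most $L|\Delta|^2+2\eps|\Delta||\sigma'|$. By Gronwall's lemma and \eqref{uniform}, $\sup_t\E|\Delta(t)|^2\le C\eps^2$. In particular, $\E\int_0^T|\nu\cdot D|\ud t\le C\eps^2$.

By condition 1, $\HH(t,\cdot,\hu,\alpha,\hp,\hq)$ touches $\hH(t,\cdot)$ from below at $\hX(t)$. Their gradients there agree, so $e(t,\hX(t)+y)=o(|y|)$ as $y\to0$. Define
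\begin{equation}\label{keps}
k_\eps(t):=\sup_{y\neq0}\Big(\frac{e(t,\hX(t)+y)}{|y|}-\frac{|y|}{\sqrt\eps}\Big)^+ .
\end{equation}
This is measurable, since the suprema over $y$ and $v$ can be taken over countable sets. Also $k_\eps\le K|\hq|$, and $k_\eps\to0$ a.e.\ as $\eps\downarrow0$. Hence $\int_0^Tk_\eps^2\ud t\to0$ in $L^r(\PP)$, and \eqref{transfer} gives $\E\int_0^T(k_\eps')^2\ud t\to0$. It follows that
\[
\E\int_0^T\mathcal{E}\ud t\le\E\int_0^T\big(k_\eps'|\Delta|+\eps^{-1/2}|\Delta|^2\big)\ud t=o(\eps).
\]
Inserting these estimates and $e_h'\le0$ into \eqref{compare}, we obtain
\[
\eps\,\E\int_0^T\frac{|A'|^2}{1+|A'|}\ud t\le o(\eps).
\]
Thus $A^{\nu_\eps}\to0$ in measure, and $A=0$ by \eqref{inmeasure}.

\emph{Case (b).} Increasing $K$ if necessary, assume $K>0$. All shifts below are bounded by $3K$, and all constants depend only on $K$, $L$ and $T$.

\emph{Step 1: an integral inequality.} Put $a:=w'|\sigma'|$. Since $(W^\nu,\alpha)$ generates $\{\F_t\}$, condition \eqref{S4} gives $\E^{\QQ^\nu}(\int_t^Ta^2\ud s\mid\F_t)\le L$. By Fubini's theorem, the conditional second moment of this integral is at most $2L^2$. Bayes' formula and the Cauchy--Schwarz inequality then give $\E(\int_t^Ta^2\ud s\mid\F_t)\le B$ for a constant $B$.

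For every progressive $y\ge0$ we deduce the standard BMO estimate
\begin{equation}\label{bmo}
\E\Big(\int_0^Tay\ud t\Big)^2\le4B\,\E\int_0^Ty^2\ud t
\end{equation}
(compare \citealp{DT}). To see this, take $y$ bounded and let $F(t):=\int_0^tay\ud s$. Then
\[
\E\int_0^TF^2a^2\ud t=\E\int_0^T\Big(\int_t^Ta^2\ud s\Big)\ud(F^2)(t)\le B\,\E F(T)^2 .
\]
Now apply the Cauchy--Schwarz inequality to $\E F(T)^2=2\E\int_0^TFay\ud t$. General $y$ follow by monotone convergence.

\emph{Step 2: choice of the shift.} We will find a constant $\tau>0$ such that, if $0<t_1\le T$ and $A=0$ a.e.\ on $(t_1,T]$, then $A=0$ a.e.\ on $(t_0,T]$, where $t_0:=(t_1-\tau)^+$. The premise is empty for $t_1=T$, so finitely many repetitions will prove that $A=0$.

Fix $\eps>0$ and, with $0/0:=0$, define
\[
\Phi_0:=-\min\{w'^2|A'|,2K\}\frac{A'}{|A'|},\qquad
\Phi_1:=-K\min\{1,w'|\Delta|\}\frac{D}{|D|+\eps}.
\]
These are bounded continuous functions of $(\hX,X',q',w',A')$. By Lemma \ref{feedback} and \eqref{uniform}, there is a shift $\nu$, vanishing on $[0,t_0]$, for which $\rho:=(\nu-\Phi_0-\Phi_1)\one_{(t_0,T]}$ satisfies
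\begin{equation}\label{error}
\E\int_0^T|\rho|(|A'|+|D|)\ud t+\E\Big(\int_0^T|\sigma'||\rho|\ud t\Big)^2\le\eps .
\end{equation}
On $[0,t_0]$ we have $\Delta=0$ and $\mathcal{E}=0$. Put
\[
G:=|\Phi_0||A'|,\qquad\gamma:=\hH'(t,\hX)-\HH(t,\hX,\hu,\alpha,p',q')\ge0 .
\]
Then $\mathcal{E}=e'(t,\hX)-\gamma$, so \eqref{S2} gives $\mathcal{E}+\Phi_1\cdot D\le K\eps-\gamma$. Furthermore, $\Phi_0\cdot A'=-G$ and $|\Phi_0|\le w'\sqrt G$. We also have
\begin{equation}\label{cross}
|\Phi_1||A'|\le\tfrac12G+\tfrac12K^2|\Delta|^2,\qquad
|\Phi_0||D|\le L\sqrt G\,|\Delta|\le\tfrac14G+L^2|\Delta|^2 .
\end{equation}
The second estimate uses \eqref{S4}. For the first, if $|\Phi_0|=2K$ then $|\Phi_1||A'|\le K|A'|=G/2$. Otherwise $G=w'^2|A'|^2$, and so $|\Phi_1||A'|\le K|\Delta|\sqrt G$.

The left-hand sides in \eqref{cross} vanish after $t_1$. Therefore \eqref{compare}, \eqref{S1} and \eqref{error} yield
\begin{equation}\label{theta}
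\Theta:=\E\Big(\frac{|\Delta(T)|^2}{L}+\int_{t_0}^T\big(\gamma+\tfrac14G\big)\ud t\Big)\le(K^2+L^2)\tau\sup_t\E|\Delta(t)|^2+(KT+1)\eps<\infty .
\end{equation}

\emph{Step 3: a backward estimate.} We have $\ud\Delta=(\hat b-b'-\sigma'\nu)\ud t+(\hs-\sigma')\ud W$. Use the shifted form of \eqref{S3} at $(x,v)=(\hX,\hu)$. On $(t_0,T]$, the norm of the drift of $\Delta$ is then at most $\sqrt L(|\Delta|+|\hs-\sigma'|)+\ell$, where
\[
\ell:=\sqrt{L\gamma}+a\big(K|\Delta|+\sqrt G\big)+|\sigma'||\rho| .
\]
It\^o's formula for $e^{Ct}|\Delta|^2$ and the Burkholder--Davis--Gundy inequality give the usual a priori estimate for backward equations (as in \citealp[Proposition 3.2]{BDHPS}):
\[
\E|\Delta(t)|^2\le C\,\E\Big(|\Delta(T)|^2+\Big(\int_t^T\ell\ud s\Big)^2\Big),\qquad t\in[t_0,T].
\]
By \eqref{bmo} and \eqref{error}, the right-hand side is at most $C(\Theta+\eps+\int_t^T\E|\Delta(s)|^2\ud s)$. Gronwall's lemma gives $\sup_t\E|\Delta(t)|^2\le C_*(\Theta+\eps)$, where $C_*=C_*(K,L,T)$.

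Choose $\tau$ so that $(K^2+L^2)C_*\tau\le1/2$. Then \eqref{theta} implies $\Theta\le C\eps$. Now $G$ is the shift of the fixed process $\min\{w^2|A|^2,2K|A|\}$. Letting $\eps\downarrow0$ and using \eqref{inmeasure}, we see that this process vanishes a.e.\ on $(t_0,T]$. Since $w>0$, so does $A$.
\end{proof}

Under standard growth conditions, condition 4 excludes no optimal control.

\begin{thm}\label{necessary}
Suppose that $b,\sigma,f$ are $C^1$ in $x$, with $|\nabla_xb|+|\nabla_x\sigma|\le C$ and $|\nabla_xf|+|\nabla_xh|\le C(1+|x|)$. Assume \eqref{moment}. If $\hu$ is optimal in $\Ad_2$, then $Z=\hs^{\top}\hp$ a.e. Consequently, under these assumptions and conditions 1--3 of Theorem \ref{main}, $\hu$ is optimal in $\Ad_2$ if and only if $Z=\hs^{\top}\hp$ a.e.
\end{thm}

\begin{proof}
Apply Lemma \ref{feedback} with $\Phi=+\eps A'/(1+|A'|)$, so that \eqref{push} holds with a minus sign between the two expectations. Take the shifted control $u'$ as the competitor. Its state $X$ and the process $X'$ solve the same Lipschitz equation, except for the extra drift $\sigma'\nu$ in $X'$. Hence $\E\sup_t|\Delta(t)|^2\le C\eps^2$, and $u'\in\Ad_2$ by the growth bounds and \eqref{uniform}.

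Let $e_0(t,y)$ be the first-order Taylor remainder of $\HH(t,\cdot,\hu,\alpha,\hp,\hq)$ at $\hX(t)$, with increment $y$. Then $\mathcal{E}=e_0'(t,\Delta)$. Moreover $e_0(t,y)=o(|y|)$, and
\[
|e_0(t,y)|\le C\big(1+|\hX|+|\hp|+|\hq|+|y|\big)|y| .
\]
Define $k_\eps$ by \eqref{keps} with $|e_0(t,y)|$ as the first numerator. For small $\eps$ it is bounded by $C(1+|\hX|+|\hp|+|\hq|)$, and it tends to zero a.e. As before, $\E\int_0^T|\mathcal{E}|\ud t=o(\eps)$. The same argument at time $T$ gives $\E|e_h'(X(T))|=o(\eps)$. By \eqref{compare},
\[
0\ge J(u')-J(\hu)=\eps\,\E\int_0^T\frac{|A'|^2}{1+|A'|}\ud t+o(\eps),
\]
so $A=0$ by \eqref{inmeasure}. The last assertion follows from Theorem \ref{main}.
\end{proof}

\begin{rmk}
We do not know whether \eqref{moment} and conditions 1--3 imply condition 4 in every case.
\end{rmk}

\section{Application: quadratic loss minimization with a nonlinear wealth drift}\label{SECapp}

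Consider a market with one risky asset, whose market price of risk is $\theta(t,\alpha(t_-))$. Let $u(t)\in\R$ be the amount held in this asset multiplied by its volatility. The wealth satisfies
\begin{equation}\label{wealth}
\ud X(t)=\big(R(t,X(t),\alpha(t_-))+\theta(t,\alpha(t_-))u(t)\big)\ud t+u(t)\ud W(t),\qquad X(0)=x_0 .
\end{equation}
The goal is to minimize $\E(X(T)-d)^2$ for a given $d\in\R$, so $f=0$ and $h(x)=-(x-d)^2$.

The case $R(t,x,i)=r(t,i)x$ is solved in \citet[Section 6]{Don}. A nonlinear $R$ can describe income, fees or taxes which depend on wealth. Without regime switching, \citet{Ji} characterizes optimality for nonlinear wealth equations under a convexity assumption. We assume that $R$ and $\theta$ are Borel, that $R$ is $C^2$ in $x$, and that for some constant $C_0$,
\begin{equation}\label{market}
|R(t,0,i)|+|R_x(t,x,i)|+(1+|x|)|R_{xx}(t,x,i)|\le C_0,\qquad C_0^{-1}\le|\theta(t,i)|\le C_0 .
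\end{equation}
For a large constant $c$, It\^o's formula shows that
\begin{equation}\label{sub}
\text{the drift of }e^{ct}(1+X(t)^2)\text{ is at least }u(t)^2/2 .
\end{equation}
Together with the usual forward estimate, this shows that $\Ad_2$ consists of the predictable $u$ with $\E\int_0^Tu^2\ud t<\infty$.

The Hamiltonian is $\HH=R(t,x,i)p+v(\theta(t,i)p+q)$. For $\hu\in\Ad_2$, the adjoint equation has a unique square-integrable solution, and
\begin{equation}\label{pformula}
\hp(t)=-2\,\E\Big((\hX(T)-d)\exp\int_t^TR_x(s,\hX(s),\alpha(s))\ud s\,\Big|\,\F_t\Big).
\end{equation}
The maximum condition reads $\hq=-\theta\hp$. When it holds, $\hH(t,x)=R(t,x,\alpha(t))\hp(t)$, which need not be concave in $x$.

\begin{thm}\label{qlm}
Assume \eqref{market}. A control $\hu\in\Ad_2$ minimizes $\E(X(T)-d)^2$ over $\Ad_2$ if and only if $\hq=-\theta\hp$ a.e.
\end{thm}

\begin{proof}
Replacing $X$ by $X-d$, we may assume $d=0$.

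Suppose first that $\hu$ is optimal. For bounded predictable $v$, let $\Delta:=X^{(\hu+\eps v)}-\hX$. Then $\E\sup_t|\Delta|^4=O(\eps^4)$. Since $R_{xx}$ is bounded, integration by parts for $\hp\Delta$ gives
\[
J(\hu+\eps v)-J(\hu)=\eps\,\E\int_0^Tv(\theta\hp+\hq)\ud t+O(\eps^2).
\]
As $v$ is arbitrary, $\hq=-\theta\hp$.

Conversely, suppose that $\hq=-\theta\hp$. We verify the hypotheses of Theorem \ref{auto}(b).

\emph{Step 1: $\hp$ and $\hX$ have comparable size.} Put $\Lambda(t):=\E(\hX(T)^2\mid\F_t)$. By \eqref{pformula} and \eqref{sub},
\begin{equation}\label{lam}
\hp^2\le C\Lambda,\qquad\hX^2\le C(1+\Lambda).
\end{equation}
Write $R(t,\hX,\alpha)=R_0+\beta\hX$ with $R_0$ and $\beta$ bounded, and put $\mu:=R_x(t,\hX,\alpha)$. The terms containing $\hu$ cancel in the drift of $\hp\hX$, which equals $R_0\hp+(\beta-\mu)\hp\hX$. As $\sup_t|\hp\hX|$ is integrable,
\begin{align*}
\hp(t)\hX(t)&=-\E\Big(2\hX(T)^2e^{\int_t^T(\mu-\beta)}+\int_t^TR_0(s)\hp(s)e^{\int_t^s(\mu-\beta)}\ud s\,\Big|\,\F_t\Big)\\
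&\le-C^{-1}\Lambda(t)+C\sqrt{\Lambda(t)} .
\end{align*}
Thus $\Lambda\le C(1+|\hp\hX|)$. With \eqref{lam} and Young's inequality, this gives
\begin{equation}\label{comparable}
C^{-1}(1+\hX(t)^2)\le1+\hp(t)^2\le C(1+\hX(t)^2).
\end{equation}
By right-continuity, \eqref{comparable} holds for all $t$ simultaneously, a.s. Since $\hX$ is continuous, it also holds with $\hp(t_-)$ in place of $\hp(t)$.

\emph{Step 2: moments.} By Step 1, the ratio
\begin{equation}\label{ratio}
\frac{1+(\hp(t_-)+\hat\eta_{ij}(t))^2}{1+\hp(t_-)^2}
\end{equation}
is at most $C$ at every jump of $\alpha$ from $i$ to $j$. It is predictable, so the compensation formula gives the same bound a.e.\ on $\{\lambda_{ij}>0\}$. Hence the coefficients in
\[
\ud\hp=-\mu\hp\ud t-\theta\hp\ud W+\hat\eta\bullet\ud M
\]
may be taken bounded by $C(1+|\hp(t_-)|)$. The intensities are bounded, so $\sup_t|\hp|$ has moments of all orders. The same holds for $\sup_t|\hX|$ by \eqref{comparable}, and then for $\int_0^T\hu^2\ud t$ by \eqref{sub} and the Burkholder--Davis--Gundy inequality. This proves \eqref{moment}.

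\emph{Step 3: the weight.} Let $w:=(1+\hp^2)^{-1/2}$. Then $w|\hq|\le C_0$. By It\^o's formula and the bound on \eqref{ratio}, $w^2$ has drift $a_1w^2$ and Brownian integrand $a_2w^2$, with $a_1$ and $a_2$ bounded. The process $w^2\hX^2$ is bounded by \eqref{comparable}, and its drift is
\[
w^2\big(\hu^2+2\hX(R+\theta\hu)+a_1\hX^2+2a_2\hX\hu\big)\ge\tfrac12w^2\hu^2-C .
\]
After localization we obtain $\E(\int_t^Tw^2\hu^2\ud s\mid\F_t)\le C$. This proves \eqref{S4}.

\emph{Step 4: the remaining conditions.} Suppressing $(t,i)$, we have
\[
|R(x+y)-R(x)-R_x(x)y|\le C|y|\min\Big\{1,\frac{|y|}{1+|x|}\Big\}.
\]
Indeed, use the bound on $R_{xx}$ if $|y|\le(1+|x|)/2$, and the bound on $R_x$ otherwise. Since $|\hp|\le C_0|\hq|$, this estimate and \eqref{comparable} give \eqref{S2} for some $K$, and hence condition 3.

Next, $e_h(x)=-(x-\hX(T))^2$ gives \eqref{S1} and condition 2. Condition 1 holds because the Hamiltonian does not depend on $v$ when $q=-\theta p$. Finally, \eqref{S3} holds because $b=R+\theta\sigma$, with $R$ Lipschitz in $x$ and $\theta$ bounded. By Theorem \ref{auto}(b), $\hu$ is optimal.
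\end{proof}

\begin{rmk}
Theorem \ref{qlm} does not assert that a minimizer exists. Here is an explicit family in which one exists and Arrow's condition fails. Let $d=0$, $x_0\neq0$ and $\theta(t,i)=\theta_i\neq0$. Take nonzero smooth functions $\varphi_i$ with compact support in $(1,2)$ and $T|\partial_x^2\varphi_i|\le1/2$. Set
\[
\chi(t,x,i):=x+(T-t)\partial_x\varphi_i(x),\qquad
R(t,x,i):=\frac{\theta_i^2\chi}{2\chi_x}+\frac{\varphi_i-(T-t)\sum_jg_{ij}\varphi_j}{\chi},
\]
where the last fraction is read as zero for $x\notin(1,2)$. Then \eqref{market} holds, and the feedback $\hu=-\theta_i\chi/\chi_x$ is Lipschitz in $x$. Differentiating $R\chi$ gives
\[
\chi_t+(R+\theta_i\hu)\chi_x+\tfrac12\hu^2\chi_{xx}+\sum_jg_{ij}\chi(t,x,j)=-R_x\chi .
\]
By It\^o's formula, $\hp=-2\chi(t,\hX,\alpha)$ and $\hq=-2\chi_x\hu=-\theta\hp$. So $\hu$ is optimal.

The closed-loop equation is linear near zero, so $\hX$ and $\hp$ never vanish. For $t$ near $T$, the function $R(t,\cdot,i)$ is a nonzero, compactly supported perturbation of $\theta_i^2x/2$. It is therefore neither convex nor concave, and $\hH(t,\cdot)$ is not concave.
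\end{rmk}

\begin{rmk}
The lower bound on $|\theta|$ may be arbitrarily small, but Theorem \ref{qlm} is false for $\theta=0$. Take $x_0=0$, $R(x)=x^2/(1+x^2)$ and $dT>1$. The control $\hu=0$ has $\hX=0$, $\hp=2d$ and $\hq=0=-\theta\hp$, and its loss is $d^2$. The constant control $u=\eps$ gives $X=\eps W+O(\eps^2)$ in every $L^s(\PP)$, uniformly in time. Hence
\[
\E(X(T)-d)^2=d^2+\eps^2T(1-dT)+O(\eps^3)<d^2
\]
for small $\eps>0$. Here \eqref{moment} and conditions 1, 2 and 4 of Theorem \ref{main} hold, and $e(t,x)\le d|x-\hX(t)|$. So the factor $\hq^{\top}$ cannot be removed from condition 3.
\end{rmk}

\begin{rmk}
Assume \eqref{market}, and suppose that $\hu\in\Ad_2$ satisfies $\hq=-\theta\hp$ for some target $d$. Since $\E(X(T)-d)^2=\mathrm{var}(X(T))+(\E X(T)-d)^2$, Theorem \ref{qlm} shows that $\hu$ has the least terminal variance among all controls in $\Ad_2$ with the same expected terminal wealth.
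\end{rmk}

\end{document}
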